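# Certifying local quantum Hamiltonians with a randomly stopped echo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bluhm, Caro, Escudero Gutiérrez, Lee, Oufkir, Rouzé and Shin proved that, for constant $k$, a $k$-local Hamiltonian can be tolerantly certified in normalized Frobenius norm with the optimal evolution time $O(1/\varepsilon)$. We give a short, self-contained proof of their theorem, including all of its resource and robustness guarantees.

**A simpler proof.** The test applies a geometrically distributed power of $e^{isH_0}e^{-isH}$ to a random product state and checks whether the state has changed. Its analysis comes down to a geometric series and the Cauchy–Schwarz inequality. It needs no Trotter theorem, no Bell-sampling subroutine and no count of separated eigenvalues. The one consequence of locality that it uses, a fourth-moment bound, is proved from scratch.

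**Better bounds.** The same argument raises the tolerance from $\varepsilon/(8\cdot3^k)$ to $\varepsilon/8$ and lowers the evolution time from $O(81^k/\varepsilon)$ to $O(3^k/\varepsilon)$. For constant $k$, the number of queries becomes optimal too.

# 1 Introduction

A quantum simulator that is programmed to evolve under a Hamiltonian $H_0$ will in fact evolve under some unknown Hamiltonian $H$. Deciding whether the two are close is the task of Hamiltonian certification [GJW+26], and it can be much cheaper than learning $H$. Bluhm et al. [BCE+26], subsuming [BCE+25, LS25], showed that when both Hamiltonians are $O(1)$-local, forward evolution for a total time $O(1/\varepsilon)$ suffices, whatever the number of qubits.

Their proof has several layers. It simulates the evolution under $H-H_0$ by Trotterization and estimates a Bell-sampling probability with an ancilla-free subroutine. It combines quantum hypercontractivity with the Paley–Zygmund inequality to find many well-separated pairs of eigenvalues. It then shows that a random time has a constant chance of exposing these pairs, and repeats the estimation at several such times. This suggests the following question.

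> *How little is needed to certify a local Hamiltonian at the Heisenberg limit?*

We show that it is enough to repeat a single yes/no experiment, whose outcome probability can be bounded directly from both sides. We treat the main theorem of [BCE+26], which concerns dynamics. The results of that paper on Gibbs states are independent of it and are not discussed here.

## 1.1 Results and Technical Overview

Let $H$ and $H_0$ be traceless $k$-local Hamiltonians on $n$ qubits, with operator norm at most $C_{\rm op}$. Write $\Delta H=H-H_0$, and let $\|\cdot\|_F$ be the normalized Frobenius norm. The formal version of the following statement is Theorem 6.

**Result 1.** *Given a description of $H_0$ and access to $e^{-itH}$ for $t\geq0$, total evolution time $O(3^k/\varepsilon)$ suffices to decide with high probability whether $\|\Delta H\|_F\le\varepsilon/8$ or $\|\Delta H\|_F\ge\varepsilon$.*

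This matches or improves every guarantee of [BCE+26, Theorem 13]. In the table, the three cost rows omit a factor $O(\log(1/\delta))$, where $\delta$ is the failure probability.

| | [BCE+26, Theorem 13] | Theorem 6 |
|---|---|---|
| Accepted distance | $\varepsilon/(8\cdot3^k)$ | $\varepsilon/8$ |
| Total evolution time | $9^{2k}/\varepsilon$ | $3^k/\varepsilon$ |
| Experiments and post-processing | $9^{2k}$ | $9^k$ |
| Queries | $3^{5k}(C_{\rm op}/\varepsilon)^{3/2}$ | $9^k+3^kC_{\rm op}/\varepsilon$ |
| Tolerated SPAM error | $\Omega(9^{-k})$ | $\Omega(9^{-k})$ |
| Ancilla qubits | none | none |

To compare the query bounds, note that the problem is trivial unless $\varepsilon\le2C_{\rm op}$.

**The algorithm.** Fix a step $s\le 1/(4C_{\rm op})$ and consider the *echo*
$$W=e^{isH_0}e^{-isH},$$
which costs one query. Prepare a random product state and apply $W$ repeatedly, stopping after each application with a fixed probability. Then measure whether the system is still in its initial state. If it is not, we say that the experiment *clicks*. The algorithm counts clicks.

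**The analysis.** Two observations shorten the proof.

First, there is no need to approximate $e^{-it\Delta H}$. Locality matters only through the inequality $\|\Delta H\|_4^4\le9^k\|\Delta H\|_F^4$, and a one-line integral formula transfers this inequality, up to a constant, to $W-I$. We can therefore work with the exact spectrum of $W$. Since the eigenvalues of $W^m$ are the $m$-th powers of those of $W$, no error accumulates during an experiment.

Second, a geometric stopping time can be averaged in closed form. Let $z,z'$ be independent random eigenvalues of $W$. Up to a constant factor, the click probability is at least $\mathbb E[R/(1+R)]$, where $R$ is a multiple of $|z-z'|^2$. It is also at most $\mathbb E[R]$. One application of Cauchy–Schwarz then gives
$$\frac{r^2}{6(1+4r^2)}\ \le\ 9^k\Pr[\text{click}]\ \le\ r^2,\qquad r=\frac{\|\Delta H\|_F}{\varepsilon}.$$
This estimate holds for every $r$. Completeness, soundness and robustness all follow from it.

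## 1.2 Related work

**Certification of local Hamiltonians.** The use of the Bonami inequality for certification comes from [BCE+25]. Evolving for a random time and comparing the second and fourth moments of eigenvalue differences come from [LS25, BCE+26], which build on the formula of Sinha and Tong [ST25] for the identity outcome of Bell sampling. We keep these ideas, and our Cauchy–Schwarz step is a form of the second moment method, as is the Paley–Zygmund inequality. We dispense with the Trotter theorem [CST+21] and its error budget, the estimation subroutine of [ADE25], and the nested repetitions. The random-time and gap-counting lemmas [BCE+26, Lemmas 10 and 11] are replaced by the computation in Lemma 5.

**Large step sizes.** Shin and Tong [ST26] also analyze the eigenphases of the circuit that is actually run, instead of simulating a target evolution. For constant $k$, they distinguish distance $\varepsilon/12^k$ from distance $\varepsilon$ in time $\widetilde O(1/\varepsilon)$, with step size $\widetilde\Theta(1/C_{\rm op})$. Their proof uses eigenvalue perturbation theory, robust phase estimation and high-order extrapolation, in addition to hypercontractivity. Theorem 6 attains these scalings without the logarithmic factors. The operator $W$ is the usual Loschmidt echo [Per84]. Repeatedly cancelling a known approximation of the dynamics is an established technique in learning [HKOT23, BLMT24].

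**Certification without locality.** For general Hamiltonians, time $O(1/\varepsilon)$ is achievable with inverse evolution [GJW+26]. With forward evolution alone, time $\Omega(1/\varepsilon^2)$ is necessary in large dimension [ELZ26, ACC+26]. See [KK26] for tolerant testers in that setting.

**Hypercontractivity and product states.** Lemmas 2 and 3 are known, and we prove them so that no part of the argument is left to a citation. Lemma 2 is the second-moment computation familiar from classical shadows [HKP20]. Random product inputs were used for Hamiltonian certification in [FKM+26]. Lemma 3 is the $(2,4)$ case of Montanaro and Osborne's quantum version [MO08] of Bonami's inequality [Bon70]. We follow their induction over blocks. For general exponents that induction relies on a matrix inequality of King [Kin03]. For exponent four, Cauchy–Schwarz on the blocks is enough, in the manner of King, Nathanson and Ruskai [KNR04].

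## 1.3 Discussion and open problems

The proof shows that the tolerance need not deteriorate with $k$, although our costs still do. We leave two questions open.

**Dependence on the locality.** What is the smallest $c$ for which evolution time $O(c^k/\varepsilon)$ suffices? Theorem 6 gives $c\le3$.

**Single-qubit control.** Our states and measurements are products, but the known gate $e^{isH_0}$ is in general entangling. Can the same bounds be reached with single-qubit gates only? At a comparable step size, [ST26] achieves time $\widetilde O(n^{3/2}/\varepsilon)$ under this restriction.

# 2 Preliminaries

For a matrix $A$ on $n$ qubits, put
$$\tau(A)=2^{-n}\operatorname{Tr}[A],\qquad \|A\|_F^2=\tau(A^\dagger A),\qquad \|A\|_4^2=\|A^\dagger A\|_F=\|AA^\dagger\|_F .$$
These are the normalized Schatten 2- and 4-norms, and both are invariant under multiplication by unitaries. The Pauli strings $P\in\{I,X,Y,Z\}^{\otimes n}$ are orthonormal for the inner product $\tau(A^\dagger B)$. Thus $A=\sum_Pa_PP$ with $\|A\|_F^2=\sum_P|a_P|^2$. The weight $|P|$ counts the factors of $P$ other than $I$, and $A$ is *$k$-local* if $a_P=0$ whenever $|P|>k$.

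We use the Chernoff bounds in the following form [DP09, Chapter 1]. If $S$ is a sum of independent $\{0,1\}$-valued random variables and $0<\gamma<1$, then
$$
\begin{aligned}
\Pr[S\ge(1+\gamma)\mu]&\le e^{-\gamma^2\mu/3}&&\text{if }\mathbb E[S]\le\mu,\\
\Pr[S\le(1-\gamma)\mu]&\le e^{-\gamma^2\mu/2}&&\text{if }\mathbb E[S]\ge\mu.
\end{aligned}\tag{1}
$$

## 2.1 Access via dynamics

We work in the model of [BCE+26, Section 2.1]. Hamiltonians are traceless Hermitian matrices. A *query* applies $e^{-itH}$ for a chosen $t\ge0$. An *experiment* prepares a state, alternates queries with known unitaries, and measures. The *total evolution time* adds up the durations of all queries. Handling the outcome of one experiment counts as one step of post-processing.

An experiment has *state-preparation and measurement (SPAM) error* at most $\eta$ if noise channels act after the preparation and before the measurement, and their diamond distances from the identity sum to at most $\eta$. Such noise changes the probability of any event in that experiment by at most $\eta$.

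## 2.2 Random product states

For a unitary $U=\sum_Pu_PP$, define
$$v(U)=\|U-\tau(U)I\|_F^2=\sum_{P\ne I}|u_P|^2=1-|\tau(U)|^2 .$$
A *random product state* is a state $|\psi\rangle=|\psi_1\rangle\otimes\dots\otimes|\psi_n\rangle$ whose factors are independent and uniform over the six eigenstates of $X$, $Y$ and $Z$.

**Lemma 2.** *For every unitary $U$ and a random product state $|\psi\rangle$,*
$$\tfrac23\,v(U)\le1-\mathbb E|\langle\psi|U|\psi\rangle|^2\le v(U).$$

*Proof.* For Pauli strings $P$ and $Q$, the expectation of $\langle\psi|P|\psi\rangle\langle\psi|Q|\psi\rangle$ is $3^{-|P|}$ if $P=Q$, and zero otherwise. This is immediate for one qubit, and the expectation factors over the qubits. As $\sum_P|u_P|^2=1$, the middle expression equals $\sum_{P\ne I}(1-3^{-|P|})|u_P|^2$. ∎

## 2.3 The fourth moment of a local operator

**Lemma 3.** *For $A=\sum_Pa_PP$, let $\|A\|_w^2=\sum_P3^{|P|}|a_P|^2$. Then $\|A\|_4\le\|A\|_w$. In particular, if $A$ is $k$-local, then $\|A\|_4^4\le9^k\|A\|_F^4$.*

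*Proof.* We use induction on $n$, over all complex matrices. For $n=0$ both sides equal $|A|$. For $n\ge1$, write
$$A=I\otimes A_0+X\otimes A_1+Y\otimes A_2+Z\otimes A_3=\begin{pmatrix}A_0+A_3&A_1-iA_2\\A_1+iA_2&A_0-A_3\end{pmatrix},$$
and let $\begin{pmatrix}a&b\\c&d\end{pmatrix}$ list the $w$-norms of the four blocks. For any two blocks $B$ and $B'$, Cauchy–Schwarz and the induction hypothesis give
$$\|B'B^\dagger\|_F=\tau(B'^\dagger B'\,B^\dagger B)^{1/2}\le\|B'\|_4\|B\|_4\le\|B'\|_w\|B\|_w .$$
Apply this and the triangle inequality to each block of $AA^\dagger$. Since $4abcd\le(a^2+d^2)(b^2+c^2)$, we get
$$
\begin{aligned}
2\|A\|_4^4&\le(a^2+b^2)^2+(c^2+d^2)^2+2(ac+bd)^2\\
&\le a^4+d^4+(b^2+c^2)^2+3(a^2+d^2)(b^2+c^2).
\end{aligned}
$$
Put $\alpha=\|A_0\|_w^2$, $\beta=\|A_1\|_w^2+\|A_2\|_w^2$ and $\gamma=\|A_3\|_w^2$. The $w$-norm comes from an inner product, so $b^2+c^2=2\beta$, while $a^2$ and $d^2$ equal $\alpha+\gamma\pm\rho$ for some real $\rho$ with $\rho^2\le4\alpha\gamma$. Hence
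$$\|A\|_4^4\le(\alpha+\gamma)^2+4\alpha\gamma+2\beta^2+6(\alpha+\gamma)\beta\le(\alpha+3\beta+3\gamma)^2=\|A\|_w^4 .\qquad∎$$

# 3 Certification via access to the dynamics

Throughout this section, $\Delta H=H-H_0$ is traceless and $k$-local, and $\|H\|_{\rm op},\|H_0\|_{\rm op}\le C_{\rm op}$. We write $\sigma=\|\Delta H\|_F$ for the unknown distance. Given $\varepsilon>0$, set
$$T=\frac1{3^k\varepsilon},\qquad M=\lceil4C_{\rm op}T\rceil,\qquad K=2M^2-M,\qquad s=\frac T{\sqrt K}.\tag{2}$$
Since $K\ge M^2$, we have $s\le T/M\le1/(4C_{\rm op})$. Let $W=e^{isH_0}e^{-isH}$.

## 3.1 The spectrum of one echo

Let $z$ and $z'$ be independent, uniformly random eigenvalues of $W$, counted with multiplicity, and put
$$G=\tfrac12|z-z'|^2=1-\operatorname{Re}(z\bar z').$$
Because $\tau(W^j)=\mathbb E[z^j]$, every integer $j\geq1$ satisfies
$$v(W^j)=\mathbb E\big[1-\operatorname{Re}\big((z\bar z')^j\big)\big].\tag{3}$$
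In particular, $v(W)=\mathbb E[G]$.

**Lemma 4.** *We have $\frac12s^2\sigma^2\le\mathbb E[G]\le s^2\sigma^2$ and $\mathbb E[G^2]\le4\cdot9^ks^4\sigma^4$.*

*Proof.* Differentiating $e^{itH_0}e^{-itH}$ gives
$$W-I=-i\int_0^se^{itH_0}\,\Delta H\,e^{-itH}\,dt .\tag{4}$$
By unitary invariance, $\|W-I\|_F\le s\sigma$ and $\|W-I\|_4\le s\|\Delta H\|_4$. The integrand differs from $\Delta H$ by
$$(e^{itH_0}-I)\,\Delta H\,e^{-itH}+\Delta H\,(e^{-itH}-I),$$
which has Frobenius norm at most $2tC_{\rm op}\sigma$. Therefore
$$\|W-I+is\Delta H\|_F\le s^2C_{\rm op}\sigma\le s\sigma/4 .$$
The orthogonal projection onto traceless matrices fixes $\Delta H$ and sends $W-I$ to $W-\tau(W)I$. It follows that $\frac34s\sigma\le\sqrt{v(W)}\le s\sigma$, which gives the first claim.

For the second claim, use $|z-z'|^4\le8|z-1|^4+8|z'-1|^4$, the normality of $W$, and Lemma 3:
$$\mathbb E[G^2]\le4\,\mathbb E|z-1|^4=4\|W-I\|_4^4\le4s^4\|\Delta H\|_4^4\le4\cdot9^ks^4\sigma^4 .\qquad∎$$

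## 3.2 The randomly stopped echo

> **Echo experiment.**
> 1. Prepare a random product state $|\psi\rangle$.
> 2. Apply $W$, then toss a coin that shows heads with probability $1/M$. Repeat this step until heads appears.
> 3. Measure each qubit in the basis in which it was prepared. Report a *click* if the outcome is not $|\psi\rangle$.

**Lemma 5.** *Let $r=\sigma/\varepsilon$. The probability $p$ of a click satisfies*
$$\frac{r^2}{6(1+4r^2)}\le9^kp\le r^2 .$$

*Proof.* Let $m$ be the number of applications of $W$. For a complex number $\omega$ with $|\omega|=1$,
$$\mathbb E[\omega^m]=\sum_{j\ge1}\frac1M\Big(1-\frac1M\Big)^{j-1}\omega^j=\frac1{1-M(1-\bar\omega)} .$$
Put $g=1-\operatorname{Re}\omega$, so that $|1-\omega|^2=2g$. The last denominator has real part $1-Mg$ and squared modulus $1+(K-M)g$. Thus
$$1-\operatorname{Re}\mathbb E[\omega^m]=\frac{Kg}{1+(K-M)g}\in\Big[\frac{Kg}{1+Kg},\,Kg\Big].$$
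Take $\omega=z\bar z'$ and average over $z,z'$. By Eq. (3), the left side becomes $\mathbb E_m[v(W^m)]$. With $R=KG$, Lemma 2 now gives
$$\frac23\,\mathbb E\Big[\frac R{1+R}\Big]\le p\le\mathbb E[R].\tag{5}$$

Since $Ks^2\sigma^2=T^2\sigma^2=9^{-k}r^2$, Lemma 4 says that
$$\tfrac12\,9^{-k}r^2\le\mathbb E[R]\le9^{-k}r^2,\qquad\mathbb E[R^2]\le4\cdot9^{-k}r^4 .$$
The upper bound on $p$ follows. The lower bound is trivial for $r=0$. For $r>0$, Cauchy–Schwarz gives
$$\mathbb E\Big[\frac R{1+R}\Big]\ge\frac{(\mathbb E[R])^2}{\mathbb E[R(1+R)]}\ge\frac{9^{-k}r^2}{4(1+4r^2)},$$
and Eq. (5) finishes the proof. ∎

## 3.3 The certification algorithm

> **Algorithm 1.** Run $N=\lceil2400\cdot9^k\ln(2/\delta)\rceil$ independent echo experiments. Output FAR if at least $9^{-k}N/40$ of them click, and CLOSE otherwise. If the experiments are about to exceed $2NM$ queries in total, stop and output FAR.

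**Theorem 6 (Tolerant certification of $k$-local Hamiltonians).** *Let $H_0$ be a known and $H$ an unknown traceless $k$-local Hamiltonian on $n$ qubits, both of operator norm at most $C_{\rm op}$. Let $\varepsilon>0$ and $0<\delta\le1/2$. With probability at least $1-\delta$, Algorithm 1 outputs CLOSE if $\|H-H_0\|_F\le\varepsilon/8$, and FAR if $\|H-H_0\|_F\ge\varepsilon$. This remains true if every experiment has SPAM error up to $9^{-k}/300$.*

*The algorithm needs no ancilla qubits, and in the worst case it uses*

- *total evolution time $O(3^k\log(1/\delta)/\varepsilon)$,*
- *$O(9^k\log(1/\delta))$ experiments and steps of classical post-processing,*
- *$O\big((9^k+3^kC_{\rm op}/\varepsilon)\log(1/\delta)\big)$ queries, all of the same duration $s=\Theta\big(1/(C_{\rm op}+3^k\varepsilon)\big)$.*

*Proof.* **Correctness.** First ignore the limit on the number of queries. By Lemma 5, $9^kp\le1/64$ in the close case. The lower bound in that lemma increases with $r$, so $9^kp\ge1/30$ in the far case. Allowing for SPAM error, each experiment clicks with probability at most $\frac2{100}9^{-k}$ in the close case and at least $\frac3{100}9^{-k}$ in the far case. Apply Eq. (1) with $\gamma=1/4$ and $\gamma=1/6$, respectively. In both cases the output is wrong with probability at most $\exp(-9^{-k}N/2400)\le\delta/2$.

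The $N$ experiments need more than $2NM$ queries only if the first $2NM$ coin tosses contain fewer than $N$ heads. The expected number of heads is $2N$, so by Eq. (1) this has probability at most $e^{-N/4}\le\delta/2$. The total failure probability is therefore at most $\delta$.

**Complexity.** There are at most $N$ experiments, each on the $n$ system qubits alone, and the post-processing counts their clicks. There are at most $2NM\le2N(1+4C_{\rm op}T)$ queries. Each lasts for time $s=\Theta(T/M)$, and the total evolution time is at most $2NMs\le2NT$. Substituting Eq. (2) gives the stated bounds. ∎

Theorem 6 implies [BCE+26, Theorem 13] in full. If $\delta>1/2$, a fair coin solves the problem. If $\varepsilon>2C_{\rm op}$, the far case cannot occur and one outputs CLOSE. Otherwise $9^k+3^kC_{\rm op}/\varepsilon=O(3^{5k}(C_{\rm op}/\varepsilon)^{3/2})$, and the remaining comparisons are immediate.

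**Remark 7 (Optimality of the query count).** Let $\varepsilon\le2C_{\rm op}$. Take $H_0=C_{\rm op}Z$ and $H=C_{\rm op}(\cos\theta\,Z+\sin\theta\,X)$, with $\theta$ chosen so that $\|\Delta H\|_F=\|\Delta H\|_{\rm op}=\varepsilon$. Then
$$e^{-itH}-e^{-itH_0}=-i\sin(C_{\rm op}t)\,\Delta H/C_{\rm op}.$$
Whatever the duration of a query, the two possible channels are thus within diamond distance $2\varepsilon/C_{\rm op}$. Replacing the queries one at a time shows that $\Omega(C_{\rm op}/\varepsilon)$ of them are needed to distinguish $H$ from $H_0$ with probability $2/3$. For constant $k$ and $\delta\le 1/3$ fixed, Theorem 6 matches this bound.

# References

[ACC+26] R. R. Allen, M. C. Caro, Y. Chen, T. Gur, and A. Lowe. The power of time reversal in Hamiltonian property testing. arXiv:2610.04996, 2026.

[ADE25] S. Arunachalam, A. Dutt, and F. Escudero Gutiérrez. Testing and learning structured quantum Hamiltonians. In *STOC*, 2025.

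[BCE+25] A. Bluhm, M. C. Caro, F. Escudero Gutiérrez, A. Oufkir, and C. Rouzé. Certifying and learning quantum Ising Hamiltonians. arXiv:2509.10239, 2025.

[BCE+26] A. Bluhm, M. C. Caro, F. Escudero Gutiérrez, J. Lee, A. Oufkir, C. Rouzé, and M. Shin. Certifying and learning local quantum Hamiltonians. arXiv:2603.29809, 2026.

[BLMT24] A. Bakshi, A. Liu, A. Moitra, and E. Tang. Structure learning of Hamiltonians from real-time evolution. In *FOCS*, 2024.

[Bon70] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2):335–402, 1970.

[CST+21] A. M. Childs, Y. Su, M. C. Tran, N. Wiebe, and S. Zhu. Theory of Trotter error with commutator scaling. *Physical Review X*, 11:011020, 2021.

[DP09] D. P. Dubhashi and A. Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press, 2009.

[ELZ26] F. Escudero Gutiérrez, J. Lee, and S. Zur. Hamiltonian locality testing and certification do not achieve the Heisenberg limit. arXiv:2610.03205, 2026.

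[FKM+26] S. T. Flammia, D. Khitrin, M. Ma, J. Sikora, Y. Tong, and A. Zheng. Autonomous Hamiltonian certification and changepoint detection. arXiv:2603.26655, 2026.

[GJW+26] M. Gao, Z. Ji, Q. Wang, W. Yu, and Q. Zhao. Quantum Hamiltonian certification. arXiv:2505.13217.

[HKOT23] J. Haah, R. Kothari, R. O'Donnell, and E. Tang. Query-optimal estimation of unitary channels in diamond distance. In *FOCS*, 2023.

[HKP20] H.-Y. Huang, R. Kueng, and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 16:1050–1057, 2020.

[Kin03] C. King. Inequality for $p$-norms of positive matrices. arXiv:quant-ph/0302069, 2003.

[KK26] A. Kale and J. Kallaugher. Hamiltonian property testing via block encoding. arXiv:2611.41431, 2026.

[KNR04] C. King, M. Nathanson, and M. B. Ruskai. Multiplicativity properties of entrywise positive maps. arXiv:quant-ph/0409181, 2004.

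[LS25] J. Lee and M. Shin. Optimal certification of constant-local Hamiltonians. arXiv:2512.09778, 2025.

[MO08] A. Montanaro and T. J. Osborne. Quantum boolean functions. arXiv:0810.2435, 2008.

[Per84] A. Peres. Stability of quantum motion in chaotic and regular systems. *Physical Review A*, 30:1610, 1984.

[ST25] S. D. Sinha and Y. Tong. Improved Hamiltonian learning and sparsity testing through Bell sampling. Preprint, 2025.

[ST26] M. Shin and Y. Tong. Hamiltonian learning and certification via eigenphase engineering. arXiv:2609.26596, 2026.
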